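# Drift as Oracle Error: A Short Proof of the Second-Order Regret Bound for Nonstationary Online Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Balasubramanian, Ghadimi and Mohapatra showed that the online and bandit cubic-regularized Newton methods have second-order regret $\mathcal O(T^{2/3}(1+W_T))$, plus noise terms, when the losses have total variation $W_T$. We give a short, self-contained proof. The step computed from the current loss is an inexact cubic Newton step for the *next* loss, so drift can be treated as one more estimation error. A single telescoping sum then covers both feedback models. The proof uses only Taylor's formula, standard scalar inequalities and elementary moment computations. For the same algorithms and parameters, it gives the smaller leading term $T^{1/3}(1+W_T)^{2/3}$.

## 1 Introduction

Consider smooth, possibly nonconvex losses
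$$f_t(x)=\mathbf E_\xi[F_t(x,\xi)],\qquad x\in\mathbb R^d,\quad t=1,\dots,T.$$
In round $t$ a learner commits to a point $x_t$ and then queries $F_t$. It sees noisy gradients and Hessians in the *online* setting, and only noisy values in the *bandit* setting. Global minimization is intractable, so the learner is charged for how far $x_t$ is from being second-order stationary for $f_t$.

Hazan, Singh and Zhang [HSZ17] studied stationarity-based regret for time-averaged losses. Roy et al. [RBGM19] considered the losses themselves, under the variation budget $W_T$ of Besbes, Gur and Zeevi [BGZ15]. We take their second-order result, Theorems 4.1 and 4.2, as the main theorem of that paper. It bounds the regret of the cubic-regularized Newton method by
$$\mathcal O\big(T^{2/3}(1+W_T)+T^{1/3}(\sigma+\varkappa^2)\big)\ \ \text{(online)},\qquad \mathcal O\big(T^{2/3}(1+W_T)+T^{1/3}\sigma\big)\ \ \text{(bandit)},\tag{1}$$
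where $\sigma$ and $\varkappa$ are the gradient and Hessian noise levels. Our comparisons refer to the arXiv text; we have not compared proofs with the journal version [RBGM22]. More recently, Hallak [Hal26] studied first-order regret under a budget on the variation of the gradients.

The offline analysis of a cubic step is due to Nesterov and Polyak [NP06], with inexact versions in [TSJRJ18, BG18, CJD23, CDJ25]. It controls the derivatives of $f_t$ at $x_{t+1}$, a pairing that does not occur in the regret. The proof in [RBGM19] therefore moves the *point* back to $x_t$. This costs a term linear in the step length, which is handled by separating short steps from long ones. We move the *function* forward to $f_{t+1}$ instead, and the linear term never appears.

**Our Contributions:**

- **One argument for drift and noise.** A single radius bounds the step length, the drift and both estimation errors. The next regret term is at most a constant times its square, and the cubes of the radii are summed by telescoping. There is no threshold to tune and no case distinction.
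- **No imported lemmas.** The original proof relies on the global optimality condition for the cubic model from [NP06]. It also relies on estimator bounds from [BG18], which use Gaussian smoothing, Stein's identities and matrix concentration. We need only the first- and second-derivative tests, Gaussian moments and the expansion of a fourth power.
- **The full statement.** The original calculation produces terms $T^{2/3}\sigma^{3/2}$ and, online, $T^{2/3}\varkappa^3$, which (1) absorbs into its constant. Its bandit part also uses Lipschitz continuity of $F_t$, which the theorem does not list. We prove (1) without that assumption, with constants independent of the noise, and with a smaller leading term.

The individual ingredients are known. Lemma 3.1 is a Landau–Kolmogorov inequality, and the same scaling between uniform error and stationarity appears in [JLGJ18]. Lemma 3.2 is a compact form of the standard inexact-step estimate (compare [CDJ25, Lemma 2.1]). Frobenius-norm moments of the Hessian estimator already occur in [BG18]. Our contribution is the reduction of drift to estimation error, together with the observation that these elementary tools suffice.

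## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The assumptions are those of [RBGM19].

**Assumption 2.1 (Oracle).** For all $t$ and $x$,
$$\mathbf E F_t(x,\xi)=f_t(x),\qquad \mathbf E\nabla F_t(x,\xi)=\nabla f_t(x),\qquad \mathbf E\|\nabla F_t(x,\xi)-\nabla f_t(x)\|^2\le\sigma^2.$$
In the online setting, also $\mathbf E\nabla^2F_t(x,\xi)=\nabla^2f_t(x)$ and $\mathbf E\|\nabla^2F_t(x,\xi)-\nabla^2f_t(x)\|_F^4\le\varkappa^4$.

**Assumption 2.2 (Lipschitz gradient).** Almost surely, $\nabla F_t(\cdot,\xi)$ is $L_G$-Lipschitz. Hence so is $\nabla f_t$.

**Assumption 2.3 (Lipschitz Hessian).** Each $\nabla^2f_t$ is $L_H$-Lipschitz.

**Definition 2.1 ([BGZ15]).** Let $w_t=\sup_{x\in\mathbb R^d}|f_{t+1}(x)-f_t(x)|$. The class $\mathcal D_T$ consists of the loss sequences with $\sum_{t<T}w_t\le W_T$.

The supremum is over $\mathbb R^d$ because the algorithms are unconstrained (see also Remark 1). As is implicit in [RBGM19], the losses are bounded below and the initial gap is treated as a constant. Put
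$$D_t=f_t(x_t)-\inf f_t\ge 0.$$
Throughout, $C$ denotes a constant that may change from line to line. It depends only on $L_G$, $L_H$, the regularization parameter $M$ and an upper bound on $D_1$. It never depends on $T,d,W_T,\sigma$ or $\varkappa$.

We record three elementary facts. First,
$$\|\nabla^2f_t(x)\|\le L_G,\qquad \|\nabla f_t(x_t)\|^2\le 2L_GD_t.\tag{2}$$
The second inequality holds because a gradient step with step size $1/L_G$ lowers $f_t$ by at least $\|\nabla f_t(x_t)\|^2/(2L_G)$.

Second, the average $\bar Y$ of $n$ independent copies of a centered random vector $Y$ satisfies
$$\mathbf E\|\bar Y\|^2=\frac{\mathbf E\|Y\|^2}{n},\qquad \mathbf E\|\bar Y\|^4\le\frac{3\,\mathbf E\|Y\|^4}{n^2}.\tag{3}$$
Indeed, $\mathbf E[\langle Y_i,Y_j\rangle\langle Y_k,Y_l\rangle]$ vanishes unless the indices pair up. This leaves at most $3n^2$ terms, each at most $\mathbf E\|Y\|^4$ by Hölder's inequality. The same applies to matrices with $\|\cdot\|_F$.

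Third, for $u\sim N(0,I_d)$, symmetric $A$ and $k\ge2$,
$$\mathbf E[(u^\top Au)\,uu^\top]=2A+(\operatorname{tr}A)I,\qquad \mathbf E\|u\|^k\le d^{k/2}\,\mathbf E|u_1|^k.\tag{4}$$
The identity is checked entrywise using $\mathbf Eu_1^4=3$, and the inequality is Jensen's.

## 3 Nonstationary Second-Order Regret Bounds

**Definition 3.1 (Expected second-order regret, [RBGM19]).**
$$\mathfrak R_{ENC}(T)=\sum_{t=1}^T\mathbf E\,r_t,\qquad r_t=\max\Big\{\|\nabla f_t(x_t)\|,\ \Big(-\tfrac{2}{L_H}\lambda_{\min}(\nabla^2f_t(x_t))\Big)^3\Big\}.$$

**Algorithm 1 (Online and bandit cubic-regularized Newton, [RBGM19]).** Fix $x_1$. In round $t$, let $\bar G_t$ be the average of $m$ gradient samples and $\bar H_t$ the average of $b$ Hessian samples, all fresh and independent. Set $x_{t+1}=x_t+h_t$, where
$$h_t\in\operatorname*{argmin}_{v\in\mathbb R^d}\Big\{\bar G_t^\top v+\tfrac12v^\top\bar H_tv+\tfrac M6\|v\|^3\Big\}.$$
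The online samples are $\nabla F_t(x_t,\xi)$ and $\nabla^2F_t(x_t,\xi)$. With $u\sim N(0,I_d)$ independent of $\xi$, the bandit samples are
$$\frac{F_t(x_t+\nu u,\xi)-F_t(x_t,\xi)}{\nu}\,u,\qquad \frac{F_t(x_t+\nu u,\xi)+F_t(x_t-\nu u,\xi)-2F_t(x_t,\xi)}{2\nu^2}\,(uu^\top-I).$$

**Theorem 3.1.** *Let Assumptions 2.1–2.3 hold, let $\{f_t\}\in\mathcal D_T$, and let $M\ge L_H$.*

*(a) In the online setting, if $m\ge T^{4/3}$ and $b\ge T^{2/3}$, then*
$$\mathfrak R_{ENC}(T)\le C\,T^{1/3}\big((1+W_T)^{2/3}+\sigma+\varkappa^2\big).$$

*(b) In the bandit setting, if $m\ge dT^{4/3}$, $b\ge d^4T^{2/3}$ and $0<\nu\le\min\{d^{-3/2}T^{-2/3},\,d^{-5/2}T^{-1/3}\}$, then*
$$\mathfrak R_{ENC}(T)\le C\,T^{1/3}\big((1+W_T)^{2/3}+\sigma\big).$$

The parameters of [RBGM19] satisfy these conditions. They are $M=L_H$, with $m=T^{4/3}$ and $b=T^{2/3}$ online, and
$$m=(d+5)T^{4/3},\quad b=4(1+2\log 2d)(d+16)^4T^{2/3},\quad \nu=\min\{(d+3)^{-3/2}T^{-2/3},(d+16)^{-5/2}T^{-1/3}\}$$
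in the bandit setting. Since $T^{1/3}(1+W_T)^{2/3}\le T^{2/3}(1+W_T)$, Theorem 3.1 implies both bounds in (1), including their deterministic cases.

### 3.1 Regret with Arbitrary Estimates

The proof rests on two deterministic lemmas. The first turns a change in values into a change in derivatives.

**Lemma 3.1.** *If $\nabla^2\varphi$ is $2M$-Lipschitz and $|\varphi|\le Ma^3$ on $\mathbb R^d$, then $\|\nabla\varphi\|\le3Ma^2$ and $\|\nabla^2\varphi\|\le6Ma$ everywhere.*

*Proof.* We may assume $a>0$. For $\|v\|=a$ and either sign, Taylor's formula gives
$$\big|\pm\nabla\varphi(x)^\top v+\tfrac12v^\top\nabla^2\varphi(x)v\big|\le|\varphi(x\pm v)-\varphi(x)|+\tfrac M3a^3\le3Ma^3.$$
Hence $|\nabla\varphi(x)^\top v|+\frac12|v^\top\nabla^2\varphi(x)v|\le3Ma^3$. Maximize each term over $v$. ∎

The second describes one inexact step in terms of a single radius.

**Lemma 3.2.** *Let $\nabla^2f$ be $M$-Lipschitz, let $H$ be symmetric, and suppose*
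$$\|g-\nabla f(x)\|\le M\theta^2,\qquad\|H-\nabla^2f(x)\|\le M\theta.$$
*Let $h$ minimize $\psi(v)=g^\top v+\frac12v^\top Hv+\frac M6\|v\|^3$, and put $\rho=\|h\|+\theta$. Then*
$$\|\nabla f(x+h)\|\le M\rho^2,\qquad \nabla^2f(x+h)\succeq-2M\rho I,\qquad f(x+h)+\tfrac M{24}\rho^3\le f(x)+36M\theta^3.$$

*Proof.* Let $s=\|h\|$. The Hessian of $\frac16\|v\|^3$ at $h$ has norm $s$. So the conditions $\nabla\psi(h)=0$, $\nabla^2\psi(h)\succeq0$ and $\psi(h)\le\psi(-h)$ give
$$g+Hh=-\tfrac M2sh,\qquad H\succeq-MsI,\qquad g^\top h\le0.$$
The first two claims follow from the Lipschitz continuity of $\nabla^2 f$:
$$\|\nabla f(x+h)\|\le\|g+Hh\|+M\theta^2+M\theta s+\tfrac M2s^2=M\rho^2,\qquad \nabla^2f(x+h)\succeq H-M\rho I\succeq-2M\rho I.$$
For the third, note that
$$\psi(h)=\psi(h)-\tfrac12h^\top\nabla\psi(h)=\tfrac12g^\top h-\tfrac M{12}s^3\le-\tfrac M{12}s^3.$$
Taylor's formula and $s^3\ge\rho^3-3\theta\rho^2$ then give
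$$f(x+h)-f(x)\le\psi(h)+M\theta^2s+\tfrac M2\theta s^2\le-\tfrac M{12}s^3+\tfrac M2\theta\rho^2\le\tfrac M{24}\big(18\theta\rho^2-2\rho^3\big).$$
Finally, $18\theta\rho^2\le\frac12\rho^3+\frac12\rho^3+864\theta^3$ by the AM–GM inequality. ∎

We now combine the two. Write
$$\varepsilon_t=\|\bar G_t-\nabla f_t(x_t)\|,\qquad\delta_t=\|\bar H_t-\nabla^2f_t(x_t)\|,$$
and let $\mathbf E_t$ denote expectation conditional on the rounds before $t$.

**Proposition 3.1.** *Suppose that, for some number $N\ge1$ and all $t$,*
$$\mathbf E_t\big[\varepsilon_t^{3/2}+\delta_t^3\big]\le\frac CT\big(N+\|\nabla f_t(x_t)\|^{3/2}\big).\tag{5}$$
*Then $\mathfrak R_{ENC}(T)\le CT^{1/3}(N+W_T)^{2/3}$.*

*Proof.* Fix $t<T$ and apply Lemma 3.1 to $\varphi=f_{t+1}-f_t$ with $a=(w_t/M)^{1/3}$. By the triangle inequality, $(\bar G_t,\bar H_t)$ satisfies the hypothesis of Lemma 3.2 at $x_t$ **for the next loss $f_{t+1}$**, with
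$$\theta_t=(\varepsilon_t/M)^{1/2}+\delta_t/M+6(w_t/M)^{1/3}.$$
Put $\rho_t=\|h_t\|+\theta_t$. By Lemma 3.2 and (2), the negative part of $\lambda_{\min}(\nabla^2f_{t+1}(x_{t+1}))$ is at most $\min\{2M\rho_t,L_G\}$, so its cube is at most $4L_GM^2\rho_t^2$. Also $f_{t+1}(x_t)-\inf f_{t+1}\le D_t+2w_t$. Lemma 3.2 therefore gives
$$r_{t+1}\le C\rho_t^2,\qquad D_{t+1}+\tfrac M{24}\rho_t^3\le D_t+C\big(w_t+\varepsilon_t^{3/2}+\delta_t^3\big).\tag{6}$$

By (2), $\|\nabla f_t(x_t)\|^{3/2}\le(2L_GD_t)^{3/4}$. By Young's inequality, any constant multiple of this is at most $D_t+C$. Taking expectations in (6) and using (5), we obtain
$$\mathbf ED_{t+1}+\tfrac M{24}\mathbf E\rho_t^3\le\big(1+\tfrac1T\big)\mathbf ED_t+C\big(w_t+\tfrac NT\big).$$
In particular, all these expectations are finite, by induction. Multiply by $(1+1/T)^{-t}\in[\frac13,1]$ and sum over $t<T$. The $D$ terms telescope, leaving
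$$\sum_{t<T}\mathbf E\rho_t^3\le C(N+W_T).$$
Since $r_1\le C$ by (2), Hölder's inequality gives
$$\mathfrak R_{ENC}(T)\le C+C\sum_{t<T}\mathbf E\rho_t^2\le C+CT^{1/3}\Big(\sum_{t<T}\mathbf E\rho_t^3\Big)^{2/3}\le CT^{1/3}(N+W_T)^{2/3}.\qquad∎$$

It remains to check (5) for the two kinds of feedback. In both cases we use Jensen's inequality in the form
$$\mathbf E_t\big[\varepsilon_t^{3/2}+\delta_t^3\big]\le(\mathbf E_t\varepsilon_t^2)^{3/4}+(\mathbf E_t\delta_t^4)^{3/4}.\tag{7}$$

### 3.2 Online Cubic-regularized Newton Method

*Proof of Theorem 3.1(a).* By (3) and $\|\cdot\|\le\|\cdot\|_F$,
$$\mathbf E_t\varepsilon_t^2\le\sigma^2T^{-4/3},\qquad \mathbf E_t\delta_t^4\le3\varkappa^4T^{-4/3}.$$
By (7), condition (5) holds with $N=1+\sigma^{3/2}+\varkappa^3$. Apply Proposition 3.1 and the subadditivity of $z\mapsto z^{2/3}$. ∎

### 3.3 Bandit Cubic-regularized Newton Method

*Proof of Theorem 3.1(b).* By Assumption 2.2, a gradient sample equals
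$$uu^\top\nabla F_t(x_t,\xi)+R,\qquad\|R\|\le\tfrac12L_G\nu\|u\|^3.$$
The first term has mean $\nabla f_t(x_t)$. By (4) with $A=I$, its second moment is at most $(d+2)(\|\nabla f_t(x_t)\|^2+\sigma^2)$. Apply (3) to the average of the centered first terms, and Jensen's inequality to the average of the remainders:
$$\mathbf E_t\varepsilon_t^2\le\frac{2(d+2)}m\big(\|\nabla f_t(x_t)\|^2+\sigma^2\big)+C\nu^2d^3\le CT^{-4/3}\big(1+\sigma^2+\|\nabla f_t(x_t)\|^2\big).$$

Write a Hessian sample as $Z=Q\,(uu^\top-I)$, where $Q$ is the scalar difference quotient. Assumption 2.2 gives $|Q|\le\frac12L_G\|u\|^2$. Since $\|uu^\top-I\|_F\le\|u\|^2+\sqrt d$, we get $\mathbf E_t\|Z\|_F^4\le Cd^8$ from (4). Averaging over $\xi$ and using Assumption 2.3,
$$\mathbf E_\xi Q=\tfrac12u^\top\nabla^2f_t(x_t)u+R',\qquad|R'|\le\tfrac16L_H\nu\|u\|^3.$$
By (4), $\mathbf E[\frac12(u^\top Au)(uu^\top-I)]=A$. Hence the bias satisfies $\|\mathbf E_tZ-\nabla^2f_t(x_t)\|\le C\nu d^{5/2}$. Applying (3) to $Z-\mathbf E_tZ$ now gives
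$$\mathbf E_t\delta_t^4\le C\big(d^8/b^2+\nu^4d^{10}\big)\le CT^{-4/3}.$$

By (7), condition (5) holds with $N=1+\sigma^{3/2}$. Proposition 3.1 finishes the proof as in part (a). ∎

The following remarks are not needed for the theorem.

**Remark 1 (Variation along the iterates).** Suppose we know only that $\sum_{t<T}|f_{t+1}(x_{t+1})-f_t(x_{t+1})|\le W_T$ and that the losses share a lower bound $f_*$. Put $D_t=f_t(x_t)-f_*$ and $f_{T+1}=f_T$. Skip Lemma 3.1 and apply Lemma 3.2 to $f_t$, dropping the drift term from $\theta_t$. The same telescoping gives $\sum_{t\le T}\mathbf E\rho_t^3\le C(N+W_T)$, and smoothness gives $r_t\le C(\rho_t+\rho_t^2)$. Hölder's inequality then yields $\mathfrak R_{ENC}(T)\le CT^{2/3}(N+W_T)$. So the bound that the calculation in [RBGM19] produces also follows under this weaker budget.

**Remark 2 (Sharpness).** The term $T^{1/3}W_T^{2/3}$ cannot be improved. Take $d=L_G=L_H=1$, $0<W_T\le2T$ and $a=(W_T/2T)^{1/3}$. Let independent fair coins choose each $f_t$ from $a^3\sin(x/a)$ and $a^3\cos(x/a)$. All assumptions hold without noise, and $D_1\le2$. Since $x_t$ is chosen before $f_t$ is queried and $|\sin|+|\cos|\ge1$, we have $\mathbf E|f_t'(x_t)|\ge a^2/2$. Every algorithm therefore has regret at least $2^{-5/3}T^{1/3}W_T^{2/3}$ on some such sequence.

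## 4 Discussion

For a cubic Newton step, a drift of size $w$ acts like a gradient error of order $w^{2/3}$ and a Hessian error of order $w^{1/3}$. These errors enter the descent inequality with exponents $3/2$ and $3$, so each costs order $w$, and the variation budget pays for both. This is why the offline argument carries over directly.

We have not treated the separate first-order, weakly quasi-convex and submodular results of [RBGM19], and we have not optimized the number of queries. The table summarizes the second-order bounds, up to constants.

| Feedback | [RBGM19] | Theorem 3.1 |
|---|---|---|
| Online | $T^{2/3}(1+W_T)+T^{1/3}(\sigma+\varkappa^2)$ | $T^{1/3}(1+W_T)^{2/3}+T^{1/3}(\sigma+\varkappa^2)$ |
| Bandit | $T^{2/3}(1+W_T)+T^{1/3}\sigma$ | $T^{1/3}(1+W_T)^{2/3}+T^{1/3}\sigma$ |
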